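# Top-*k* Certificates of Randomized Ablation Are Not Simultaneously Tight: A Sharp ln *k* Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia et al. (2022a) gave each label in the top-$k$ list of a classifier smoothed by randomized ablation an $\ell_0$-norm certified radius, and proved it optimal up to one feature. Their worst-case base classifier depends on the label, whereas a deployed system has one base classifier for all labels. We determine how much this difference is worth. We derive a joint certificate that uses only the label probabilities and remains valid when each label is attacked by its own perturbation. It is tight up to a factor of two when the doubled perturbations fit disjointly in the input. For suitable label probabilities in high dimension, it increases the average certified radius of the listed labels by a factor of $(1-o(1))\ln k$. A matching construction shows that no certificate based on label probabilities gains asymptotically more. For labels outside the list, the gain can be polynomial in $k$ when the alphabet is finite, the probabilities are flat, and the label set is large. We find the exact exponents. Our guarantees say how many labels are robust, without identifying them.

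## 1 Introduction

An $\ell_0$-norm attacker changes a bounded number of input features to arbitrary values. A *certified defense* proves that no such change affects a prediction. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) supplies such proofs for arbitrary base classifiers. In *randomized ablation* (Levine & Feizi, 2020), the base classifier sees $e$ random features out of $d$, and the smoothed classifier ranks the labels by how often they are predicted.

Search engines, recommender systems and image services return $k$ labels, and often several of these matter. Jia et al. (2022a) computed, for each label $l$, a radius $r_l$ within which $l$ stays in the top-$k$ list. Under mild conditions, they also built a base classifier whose true radius $R_l$ is at most $r_l+1$. This appears to leave no room for improvement. However, the construction changes with $l$. It does not say whether one base classifier can be this bad for the whole list, a question that does not arise when $k=1$.

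**Our work:** We show that in high dimension it cannot be this bad for even two labels, provided $e\ge2$. To remove $l$ cheaply, the attacker needs features that $l$ *owns*: nearly every ablated input retaining one of them must vote for $l$. An ablated input can retain the features chosen for two different labels, but it has only one vote. We turn this conflict into a joint certificate and prove converses. As $k$ and the dimension grow, the largest possible gain in the average radius is a factor of $(1+o(1))\ln k$.

A similar conflict limits how many labels an attacker can bring *into* the list. When the leading label probabilities are of order $1/k$, they cannot certify that a specified label stays out beyond radius $O(d/(ek))$. Nevertheless, over an alphabet of size $q$, all but $O(keq)$ labels stay out up to radius $\Omega(d/(e\sqrt k))$. This is the first of a sequence of thresholds, and we locate each one up to a constant factor.

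Our guarantee differs from collective certificates (Schuchardt et al., 2021; 2023; Jia et al., 2022b). Those gain their strength by requiring one perturbation to attack all outputs. We give the attacker a new perturbation and a full budget for every label. Only the base classifier is shared.

Our contributions are:

- We derive a joint $\ell_0$-norm certificate for the top-$k$ labels. It is tight up to a factor of two when the doubled budgets fit in the input (Theorems 1 and 2).
- We prove that in high dimension, the best improvement of the average radius over Jia et al. (2022a), using only label probabilities, is $(1+o(1))\ln k$ (Theorem 3).
- For finite alphabets, we bound the number of labels that can enter the list. We match this bound for flat label probabilities (Theorems 4 and 5).

## 2 Theoretical Results

### 2.1 The smoothed classifier and its per-label certificate

Fix an input $\mathbf x$ with $d$ features over an alphabet with at least two values, and let there be $c\ge k+1$ labels. A *mask* is a set $S$ of $e$ features, so there are $N=\binom de$ masks. The *ablated input* $\mathbf x_S$ keeps the features in $S$ and replaces the rest by a special symbol. For a deterministic base classifier $f$ and a uniformly random mask, let
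$$p_j(\mathbf x')=\Pr(f(\mathbf x'_S)=j),\qquad p_j=p_j(\mathbf x).$$
The smoothed classifier returns the $k$ most probable labels. Throughout, $p$ is a probability vector whose entries are multiples of $1/N$. We call $f$ *consistent* with $p$ if its label probabilities at $\mathbf x$ equal $p$. Our certificates also cover filling by a mean or median, since $f$ can do the filling itself. Our constructions use the special symbol.

As in Jia et al. (2022a), ties favor the attacker. Label $l$ is *removed* at $\mathbf x'$ if at least $k$ labels $j\ne l$ satisfy $p_j(\mathbf x')\ge p_l(\mathbf x')$. Its *true radius* is
$$R_l=\min\{\|\mathbf x'-\mathbf x\|_0: l\text{ is removed at }\mathbf x'\}-1,$$
which may be infinite.

Write $y_+=\max(y,0)$. A random mask avoids $r$ given features with probability
$$\theta(r)=\prod_{i=0}^{e-1}\Big(1-\frac r{d-i}\Big)_+ .\tag{1}$$
We use this formula for all integers $r\ge0$ and set $\Delta(r)=1-\theta(r)$. Let $\Gamma_l$ consist of the $k$ most probable labels other than $l$. Let $P_{l,t}$ be the sum of the $t$ smallest probabilities in $\Gamma_l$. The *margin* of $l$ is
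$$\mu_l=\max_{1\le t\le k}\frac{(t\,p_l-P_{l,t})_+}{t+1}.$$
The set $K=\{l:\mu_l>0\}$ consists of the labels that are strictly in the top $k$, so $|K|\le k$. With exact probabilities, Theorem 1 of Jia et al. (2022a) states that
$$R_l\ge r_l:=\max\{r:\Delta(r)<\mu_l\}\qquad\text{for every } l\in K.\tag{2}$$

### 2.2 Deriving a joint certificate for the labels in the list

**Derivation goal:** Given $p$, we want to know which vectors $(R_l)_{l\in K}$ a single consistent base classifier can produce. For any vector $u$ indexed by labels, we write $u(L)=\sum_{l\in L}u_l$.

**The votes needed to remove one label:** A perturbation of $u$ features moves at most $\Delta(u)$ probability to the competitors of $l$. If this does not lift $k$ of them to the level of $l$, the attacker must also lower $l$. It must take at least
$$D_l(u)=\Big(p_l-\min_{1\le t\le k}\frac{P_{l,t}+\Delta(u)}{t}\Big)_+$$
probability away from $l$.

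**Combining the labels:** Votes taken from different labels come from different masks. Each of these masks meets one of the perturbations. This gives our certificate.

**Theorem 1 (Joint Certificate).** *Let $f$ be any base classifier, $L$ a set of labels, and $u_l\ge0$ integers. If $R_l<u_l$ for every $l\in L$, then*
$$\sum_{l\in L}D_l(u_l)\le\Delta\big(u(L)\big).\tag{3}$$

*Proof.* See Appendix A. ∎

Thus, whenever (3) fails, some $l\in L$ survives every perturbation of at most $u_l$ features. For $|L|=1$ we recover (2). The case $|L|=2$ already rules out simultaneous tightness.

**Corollary 1.** *If $e\ge2$, then for every base classifier and all distinct $l,l'\in K$,*
$$R_l+R_{l'}\ \ge\ r_l+r_{l'}+\frac{\mu_l\mu_{l'}}4\cdot\frac de-2 .$$

*Proof.* See Appendix A. ∎

In particular, $R_l\le r_l+1$ and $R_{l'}\le r_{l'}+1$ cannot both hold once $d/e>16/(\mu_l\mu_{l'})$. Our next theorem shows that, up to a factor of two, the inequalities (3) are the only obstruction.

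**Theorem 2 (Tightness up to a Factor of Two).** *Suppose the integers $u_l\ge0$, $l\in L$, satisfy (3) for every subset of $L$, and $\sum_{l\in L}(2u_l+1)\le d$. Then some base classifier consistent with $p$ has $R_l\le2u_l$ for all $l\in L$.*

*Proof.* See Appendix B. ∎

For the largest possible improvement over (2), we obtain the exact leading constant.

**Theorem 3 (The $\ln k$ Gap).**

*(a) If $d\ge2k(k+1)$, then for every $p$ there is a consistent base classifier with*
$$R_l\le\Big(1+\frac1k\Big)\ln(k+1)\cdot(r_l+1)+2\qquad\text{for all }l\in K.$$

*For parts (b) and (c), let $p$ be uniform on $m=\lceil k/2\rceil$ labels, where $m$ divides $N$. Let $k\to\infty$, $e/\ln k\to\infty$ and $d/(ek)\to\infty$. Then $K$ consists of these $m$ labels, and they have a common radius $r_l=(1+o(1))\,d/(em)$.*

*(b) Every consistent base classifier satisfies*
$$\sum_{l\in K}R_l\ge(1-o(1))\ln k\cdot\sum_{l\in K}r_l .$$

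*(c) Fix $\alpha>1$ and consider the fraction of labels in $K$ with $R_l\ge\lfloor\alpha r_l\rfloor$. Its minimum over consistent base classifiers converges to the root $\xi\in(0,1)$ of $\xi=\exp(-\alpha(1-\xi))$.*

*Proof.* See Appendix C. ∎

Part (a) limits every certificate whose only information about $f$ is $p$. Part (b) shows that Theorem 1 asymptotically reaches this limit.

Part (c) gives the optimal certified accuracy curve for an ambiguous input whose true label is uniform on $K$. The per-label certificate falls from 100% to 0 immediately after $r_l$. The optimal curve is continuous: it is about 42% at $1.5r_l$ and about 20% at $2r_l$.

### 2.3 Deriving a joint certificate for the labels outside the list

Now suppose the alphabet has finite size $q$. Label $j$ *enters* at $\mathbf x'$ if fewer than $k$ labels are strictly more probable than $j$ there. For $0\le r\le d$, let $J(r)$ be the set of labels that enter at some $\mathbf x'$ with $\|\mathbf x'-\mathbf x\|_0\le r$. These are the targets available to an attacker who wants to promote an item.

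**Counting ablated inputs:** Most ablated inputs of $\mathbf x'$ retain few perturbed features. Only a limited number of such ablated inputs exist, and each votes for one target. Define
$$V_s=\sum_{i=0}^s\binom ei(q-1)^i,\qquad \tau_s(r)=\Pr(|S\cap T|>s)\quad\text{for }|T|=r .$$
Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the sorted label probabilities.

**Theorem 4 (Certified Number of Targets).** *Let $s\ge0$ be an integer. Suppose $\gamma>\tau_s(r)$ and $\sum_{i\ge k}(p_{(i)}-\gamma)_+>\Delta(r)$. Then every base classifier consistent with $p$ satisfies*
$$|J(r)|\le\frac{V_s}{\gamma-\tau_s(r)} .$$

*Proof.* See Appendix D. ∎

The bound does not depend on the number of labels. To see how strong it is, call $p$ *flat* if $c\ge 2k$, $p_{(1)}\le1/k$ and $p_{(2k)}\ge1/(3k)$.

**Theorem 5 (Polynomial Gap).** *Let $p$ be flat, $k\ge2$, $s\ge1$, $e\ge2s$ and $d\ge ek$. Write $\lambda=re/d$.*

*(a) For each label $j$, some consistent base classifier has $j\in J(\lceil2d/(ek)\rceil)$.*

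*(b) If $\lambda\le k^{-1/(s+1)}/6$, then every consistent base classifier has $|J(r)|\le7kV_s$.*

*(c) If $k\ge(18s)^s$ and $\lambda\ge9s\,k^{-1/s}$, then some consistent base classifier has*
$$|J(r)|\ge\frac12\min\Big\{c,\ \frac{kV_s}{4(s+1)(9s)^s}\Big\}.$$

*Proof.* See Appendix E. ∎

Fix $s$. In the range $9s\,k^{-1/s}\le\lambda\le k^{-1/(s+1)}/6$, the worst-case number of targets is therefore $\Theta(\min\{c,kV_s\})$. If $c\gg kV_s$, almost all labels stay out of the list up to a radius $\Omega(k^{s/(s+1)})$ times larger than $p$ can certify for any one of them. When $e\ge2s+2$ and $k$ is large, part (c) with $s+1$ in place of $s$ shows that a constant factor more budget can raise the count to order $\min\{c,kV_{s+1}\}$.

**Comparing with Jia et al. (2022a):** Our results agree with their tightness theorem, because we do not enlarge the radius of a label named in advance. We use the same smoothed classifier and the same kind of information. The improvement concerns quantities involving several labels, such as the number of robust labels or the expected radius of a random true label.

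**Comparing with Jia et al. (2022b):** Their MultiGuard certificate, for Gaussian smoothing, guarantees that every perturbation leaves a certain number of relevant labels in the list. The survivors may change with the perturbation. In Theorem 1, the same labels survive all perturbations.

**Computing the joint certificate in practice:** Given a radius $r$, set aside the labels with $r_l\ge r$ and sort the other labels of $K$ by $D_l(r)$. Let $t^*$ be the largest $t$ for which the $t$ smallest values sum to at most $\Delta(tr)$. By Theorem 1, at least $|K|-t^*$ labels have $R_l\ge r$.

The quantity $D_l(r)$ is nondecreasing in $p_l$ and nonincreasing in every other $p_j$. Hence (3) stays valid when $D_l$ is computed from a lower confidence bound on $p_l$ and upper confidence bounds on the rest. Simultaneous two-sided intervals from the usual Monte Carlo sample suffice.

## 3 Numerical Evaluation

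We evaluate the formulas at $d=224^2$ and $e=1000$, with $p$ uniform on $m$ labels. This is a calculation with exact probabilities, not an experiment on a trained model. Inequality (3) shows that at least one of the $m$ labels has $R_l\ge r$ whenever $\theta(mr)>m\Delta(r)/(k-m+1)$.

| $k$ | $m$ | Radius of each label, by (2) | Radius of at least one label, by Theorem 1 |
|---|---|---|---|
| 3 | 2 | 20 | 23 |
| 10 | 5 | 9 | 15 |
| 50 | 10 | 5 | 13 |

The gap is already present at $k=3$, and it is larger in the examples with longer lists.

## 4 Related Work

**Per-label certificates:** Levine & Feizi (2020) certified top-1 predictions under randomized ablation. Jia et al. (2020; 2022a) treated top-$k$ predictions under Gaussian noise and under ablation. Hammoudeh & Lowd (2023) gave a tight per-label top-$k$ certificate for voters that see disjoint features. The conflict behind Theorem 1 is absent there, because attacks on different labels can use different voters. Zhou et al. (2025) certified top-$k$ predictions against patches by inspecting the votes for each patch location. Our function $\psi_l$ in Appendix A is a version of their tie cost. Our impossibility results do not cover certificates that, like theirs, use more information than $p$.

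**Collective certificates:** Schuchardt et al. (2021; 2023) and Jia et al. (2022b) bound the damage that one perturbation does to many outputs. For separate perturbations, Schuchardt et al. (2023) describe the baseline that counts the individually certified outputs. Theorem 1 improves on this count even though each individual certificate is almost tight.

**Origins of the techniques:** Inequality (3) has the form of Border's (1991) feasibility condition for auctions, with the labels as bidders and the vote as the item. Our converse uses Hall's (1935) theorem. Theorems 4 and 5 adapt the counting and random coding arguments of channel coding (Shannon, 1948). We are not aware of earlier work on whether the certificates of different labels can be tight for one base classifier.

## 5 Conclusion

The top-$k$ certificates of randomized ablation are almost tight for each label, but not for the list. In high dimension, label probabilities can certify an average radius that is larger by a factor of $(1+o(1))\ln k$, and no more. Outside the list, the gain can be polynomial for finite alphabets and large label sets. We leave open whether the factor of two in Theorem 2 can be reduced, and what the joint constraints are for Gaussian smoothing.

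## A Proof of Theorem 1 and Corollary 1

We first collect the properties of $\Delta$ used in all the proofs.

**Lemma 1.** *For integers $a,b\ge0$:*

*(i) $\max\{1-\exp(-ae/d),\ \min(1,a/d)\}\le\Delta(a)\le ae/d$.*

*(ii) $\theta(a+b)\le\theta(a)\theta(b)$.*

*(iii) The increment $\Delta(a+1)-\Delta(a)$ is nonincreasing in $a$ and at most $e/d$. It is at least $1/N$ unless $\Delta(a)=1$.*

*(iv) If $e\ge2$, then $\Delta(a+b)\le\Delta(a)+\Delta(b)-\Delta(a)\Delta(b)/2$.*

*Proof.* Each factor of $\theta(a)$ in (1) is at most $(1-a/d)_+$, which gives the lower bounds in (i). Part (ii) holds factor by factor. The increment equals $\binom{d-a-1}{e-1}/N$ for $a\le d-e$. For larger $a$ we have $\Delta(a)=1$ and the increment is zero. This gives (iii) and the upper bound in (i).

For (iv), let $\tilde\theta$ be the product (1) without its factor $i=0$. The increment at $a$ is $(e/d)\tilde\theta(a)$, and $\tilde\theta$ also satisfies (ii). Hence
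$$\Delta(a+b)-\Delta(a)=\frac ed\sum_{j=0}^{b-1}\tilde\theta(a+j)\le\tilde\theta(a)\Delta(b).$$
Since $e\ge2$, we have $\tilde\theta(a)\le(1-a/d)_+$, and so $\tilde\theta(a)^2\le\theta(a)$. Therefore $\tilde\theta(a)\le\sqrt{1-\Delta(a)}\le1-\Delta(a)/2$. ∎

**The cost of creating ties:** With $P_{l,0}=0$, define
$$\psi_l(v)=\sum_{j\in\Gamma_l}(v-p_j)_+=\max_{0\le t\le k}(tv-P_{l,t}).$$
This function is convex and nondecreasing, and $\psi_l(0)=0$. The definitions of $\mu_l$ and $D_l$ give, for every real $a\ge0$,
$$a\ge\mu_l\iff\psi_l(p_l-a)\le a,\tag{4}$$
$$a\ge D_l(u)\iff\psi_l(p_l-a)\le\Delta(u).\tag{5}$$
They also give $\mu_l\le\frac k{k+1}p_l$ and $D_l(u)\le p_l$.

Masks that avoid the perturbed features keep their votes. So if $\|\mathbf x'-\mathbf x\|_0\le u$, then
$$\sum_j\big(p_j(\mathbf x')-p_j\big)_+=\sum_j\big(p_j-p_j(\mathbf x')\big)_+\le\Delta(u).\tag{6}$$

**Proving Theorem 1:** For each $l\in L$, choose an input $\mathbf x^l$ at which $l$ is removed and which differs from $\mathbf x$ on a set $T_l$ with $|T_l|\le u_l$. Let
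$$a_l=\Pr\big(f(\mathbf x_S)=l\text{ and }S\cap T_l\ne\emptyset\big).$$
Then $p_l(\mathbf x^l)\ge p_l-a_l$. Hence there is a set $\Gamma$ of $k$ labels other than $l$ with $p_j(\mathbf x^l)\ge p_l-a_l$ for all $j\in\Gamma$. Since $\Gamma_l$ contains the most probable competitors, (6) gives
$$\psi_l(p_l-a_l)\le\sum_{j\in\Gamma}(p_l-a_l-p_j)_+\le\sum_{j\in\Gamma}\big(p_j(\mathbf x^l)-p_j\big)_+\le\Delta(u_l).$$
By (5), $a_l\ge D_l(u_l)$. The events defining the $a_l$ are disjoint, and each implies that $S$ meets $\bigcup_{l\in L}T_l$. This union has at most $u(L)$ features, so $a(L)\le\Delta(u(L))$. This proves (3). ∎

**Proving Corollary 1:** We may assume both radii are finite. For $i\in\{l,l'\}$, put $u_i=R_i+1$ and $\epsilon_i=\Delta(u_i)-\mu_i$. By (2), $\epsilon_i\ge0$. Using a value of $t$ that attains $\mu_i$, we get $D_i(u_i)\ge\mu_i-\epsilon_i/t\ge\mu_i-\epsilon_i$. Theorem 1 and Lemma 1(iv) now give
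$$\mu_l+\mu_{l'}-\epsilon_l-\epsilon_{l'}\le\Delta(u_l+u_{l'})\le\mu_l+\mu_{l'}+\epsilon_l+\epsilon_{l'}-\frac{\mu_l\mu_{l'}}2 .$$
So $\epsilon_l+\epsilon_{l'}\ge\mu_l\mu_{l'}/4$. Finally, $\Delta(r_i)<\mu_i$ and Lemma 1(iii) give $\epsilon_i\le(R_i+1-r_i)e/d$. Adding these two bounds proves the claim. ∎

## B Proof of Theorem 2

We first build one base classifier that is vulnerable at many labels, under a condition on their margins. We then deduce that condition from (3) by doubling the budgets.

**Lemma 2.** *Suppose the integers $u_l\ge0$, $l\in L$, satisfy $\sum_{l\in L}(u_l+1)\le d$ and $\mu(Q)\le\Delta(u(Q))$ for all $Q\subseteq L$. Then some base classifier consistent with $p$ has $R_l\le u_l$ for all $l\in L$.*

*Proof.* **Allocating the masks:** Choose disjoint feature sets $T_l$ of sizes $u_l+1$. Let $\mathcal N_l$ be the set of masks meeting $T_l$, and let $M_l=\lceil N\mu_l\rceil\le Np_l$. For every $Q\subseteq L$, Lemma 1(iii) gives
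$$M(Q)\le\min\{N,\ N\Delta(u(Q))+|Q|\}\le N\Delta\big(u(Q)+|Q|\big)=\Big|\bigcup_{l\in Q}\mathcal N_l\Big| .$$
Hall's theorem states that a finite family of finite sets has distinct representatives if every $i$ of the sets together contain at least $i$ elements. We apply it to the family with $M_l$ copies of each $\mathcal N_l$. This yields disjoint sets $\mathcal A_l\subseteq\mathcal N_l$ with $|\mathcal A_l|=M_l$.

**Defining the clean votes:** Because $M_l\le Np_l$, there is a map $F$ from masks to labels that equals $l$ on $\mathcal A_l$ and takes each value $j$ exactly $Np_j$ times. Set $f(\mathbf x_S)=F(S)$. Then $f$ is consistent with $p$.

**Defining the perturbed votes:** Obtain $\mathbf x^l$ from $\mathbf x$ by changing every feature in $T_l$. The sets $T_l$ are disjoint, so the ablated inputs $\mathbf x^l_S$ with $l\in L$ and $S\in\mathcal N_l$ are pairwise distinct. None is an ablated input of $\mathbf x$. We may therefore label them freely.

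For $S\in\mathcal N_l\setminus\mathcal A_l$, set $f(\mathbf x^l_S)=F(S)$. Distribute the $M_l$ ablated inputs with $S\in\mathcal A_l$ among the labels in $\Gamma_l$, giving each $j\in\Gamma_l$ at least $(Np_l-M_l-Np_j)_+$ of them. This is possible because these integers sum to $N\psi_l(p_l-M_l/N)$, which is at most $M_l$ by (4). Define $f$ arbitrarily elsewhere.

At $\mathbf x^l$, label $l$ has $Np_l-M_l$ votes, and each label in $\Gamma_l$ has at least as many. Hence $R_l\le u_l$. ∎

**Lemma 3.** *If (3) holds for every subset of $L$, then $\mu(L)\le\Delta(2u(L))$.*

*Proof.* Put $\eta=\theta(u(L))$. Consider the real vectors $a$ that satisfy
$$D_l(u_l)\le a_l\le p_l\quad(l\in L),\qquad a(Q)\le\Delta(u(Q))\quad(Q\subseteq L).$$
They form a compact set, which is nonempty by hypothesis. Choose one that maximizes $a(L)$, and put $v_l=p_l-a_l$. We claim that
$$\mu_l\le p_l-\eta v_l\qquad\text{for all }l\in L.\tag{7}$$

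**Case I ($v_l=0$):** The claim is $\mu_l\le p_l$, which we already know.

**Case II ($v_l>0$):** Since $a_l$ cannot be increased, some $Q\ni l$ has $a(Q)=\Delta(u(Q))$. Put $Q'=Q\setminus\{l\}$. By Lemma 1(ii),
$$a_l=a(Q)-a(Q')\ge\theta(u(Q'))-\theta(u(Q))\ge\theta(u(Q'))\Delta(u_l)\ge\eta\Delta(u_l).$$
Convexity of $\psi_l$, the identity $\psi_l(0)=0$, and (5) then give
$$\psi_l(\eta v_l)\le\eta\psi_l(v_l)\le\eta\Delta(u_l)\le a_l\le p_l-\eta v_l .$$
By (4), this proves (7).

We now sum (7), using $p(L)\le1$ and $a(L)\le1-\eta$:
$$\mu(L)\le(1-\eta)p(L)+\eta\,a(L)\le1-\eta^2\le\Delta(2u(L)).$$
The last step is Lemma 1(ii). ∎

To prove Theorem 2, apply Lemma 3 to every subset of $L$, and then apply Lemma 2 with the budgets $2u_l$. ∎

## C Proof of Theorem 3

**Part (a):** Let $\kappa=k/(k+1)$, so that $\mu(K)\le\kappa$. Let $B$ be the least integer with $\Delta(B)\ge\kappa$. Lemma 1(i) gives
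$$B\le\Big\lceil\frac de\ln(k+1)\Big\rceil\qquad\text{and}\qquad B\le\lceil\kappa d\rceil=d-\Big\lfloor\frac d{k+1}\Big\rfloor\le d-2k .$$
Set $u_l=\lceil\mu_lB/\kappa\rceil$ for $l\in K$. Then $\sum_{l\in K}(u_l+1)\le B+2k\le d$.

Let $Q\subseteq K$. If $u(Q)\ge B$, then $\Delta(u(Q))\ge\kappa\ge\mu(Q)$. Otherwise, concavity of $\Delta$ (Lemma 1(iii)) gives $\Delta(u(Q))\ge u(Q)\kappa/B\ge\mu(Q)$. Lemma 2 therefore yields a consistent base classifier with
$$R_l\le u_l\le\frac{\ln(k+1)}\kappa\cdot\frac{\mu_ld}e+2\qquad\text{for all }l\in K.$$
Since $\mu_l\le\Delta(r_l+1)\le(r_l+1)e/d$, part (a) follows.

**Estimates for the uniform vector:** Let $z=k-m+1\ge k/2$. For a label $l$ of probability $1/m$, the set $\Gamma_l$ contains $z$ labels of probability zero and $m-1$ labels of probability $1/m$. Hence
$$\mu_l=\frac z{(z+1)m},\qquad D_l(u)\ge\frac1m-\frac{\Delta(u)}z\ge\frac1m-\frac{ue}{dz}.\tag{8}$$
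Our assumptions imply $e/d\to0$ and $(\ln k)/e\to0$. So (1) gives
$$\theta(a)=\exp\big(-(1+o(1))\,ae/d\big)\quad\text{uniformly for }0\le a\le\frac de\ln k.\tag{9}$$
Since $\mu_l=(1-o(1))/m$ and $d/(em)\to\infty$, we obtain $r_l=(1+o(1))\,d/(em)$.

**Part (b):** We may assume that all the radii are finite. Put $U=\sum_{l\in K}(R_l+1)$. Theorem 1 and (8) give
$$\theta(U)\le\frac{Ue}{dz}.$$
Fix $\epsilon\in(0,1)$ and suppose $Ue/d\le(1-\epsilon)\ln k$. By (9), the left side is at least $k^{-1+\epsilon/2}$ for large $k$. The right side is at most $2(\ln k)/k$, which is a contradiction for large $k$. Thus $U\ge(1-o(1))(d/e)\ln k$. Part (b) follows because $m=o(d/e)$ and $\sum_{l\in K}r_l=(1+o(1))\,d/e$.

**Part (c):** Let $r=\lfloor\alpha r_l\rfloor=(\alpha+o(1))\,d/(em)$ and $\beta^*=1-\xi$. The function $1-\exp(-\alpha\beta)-\beta$ is positive on $(0,\beta^*)$ and negative on $(\beta^*,1]$.

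Suppose $\beta m$ labels of $K$ have $R_l<r$. Theorem 1, (8) and (9) give
$$\beta-o(1)\le\Delta(\beta mr)\le1-\exp(-\alpha\beta)+o(1),$$
uniformly in $\beta\in[0,1]$. Hence $\beta\le\beta^*+o(1)$.

Conversely, fix $\beta\in(0,\beta^*)$ and choose $t=\lfloor\beta m\rfloor$ labels of $K$, each with budget $r-1$. Then $\Delta(t(r-1))\to1-\exp(-\alpha\beta)>\beta\ge t/m$. For large $k$, concavity gives $\Delta(i(r-1))\ge i/m\ge i\mu_l$ for all $i\le t$. Also $tr\le d$ for large $k$, because $e\to\infty$. By Lemma 2, one consistent base classifier has $R_l<r$ for all $t$ labels. Letting $\beta$ increase to $\beta^*$ finishes the proof. ∎

## D Proof of Theorem 4

**A target needs probability at least $\gamma$:** Let $\|\mathbf x'-\mathbf x\|_0\le r$. Suppose at most $k-1$ labels have probability at least $\gamma$ at $\mathbf x'$. Summing the losses of the other labels gives
$$\sum_j\big(p_j-p_j(\mathbf x')\big)_+\ge\sum_{i\ge k}(p_{(i)}-\gamma)_+>\Delta(r),$$
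which contradicts (6). So at least $k$ labels have probability at least $\gamma$ at $\mathbf x'$. Every label that enters at $\mathbf x'$ must then have probability at least $\gamma$ as well.

**Counting the votes:** Let $\mathcal Z$ be the set of all ablated inputs that disagree with $\mathbf x$ in at most $s$ retained features. Then $|\mathcal Z|=NV_s$.

Suppose $j$ enters at $\mathbf x'$. At least $\gamma N$ ablated inputs of $\mathbf x'$ vote for $j$, and at most $\tau_s(r)N$ of them lie outside $\mathcal Z$. Hence $|f^{-1}(j)\cap\mathcal Z|\ge(\gamma-\tau_s(r))N$ for every $j\in J(r)$. These sets are disjoint, which proves the bound. ∎

## E Proof of Theorem 5

Fix a map $F$ from masks to labels that takes each value $j$ exactly $Np_j$ times. For $|T|=r$, let $X=|S\cap T|$. For $i\le e$, its binomial moments are
$$B_i=\mathbb E\binom Xi=\binom ri\prod_{j=0}^{i-1}\frac{e-j}{d-j}\le\frac{\lambda^i}{i!}.\tag{10}$$

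**Part (a):** Let $f(\mathbf x_S)=F(S)$, and let $f$ output $j$ on all other ablated inputs. Change any $\lceil2d/(ek)\rceil$ features. By Lemma 1(i), label $j$ now has probability at least $1-\exp(-2/k)\ge1/k$. No other label gains probability, so each has probability at most $1/k$. Thus $j$ enters.

**Part (b):** Take $\gamma=1/(6k)$. Flatness gives
$$\sum_{i\ge k}(p_{(i)}-\gamma)_+\ge\frac{k+1}{6k}>\lambda\ge\Delta(r).$$
By (10), $\tau_s(r)\le B_{s+1}\le1/(72k)$. Theorem 4 gives $|J(r)|\le\frac{72}{11}kV_s\le7kV_s$.

**Part (c):** We choose the radius, choose a perturbation for each target, and then define the base classifier.

*Choosing the radius.* Since $J(r)$ grows with $r$, it suffices to treat $r=\lceil8s\,k^{-1/s}d/e\rceil$. Indeed, $d\ge ek$ and $k\ge(18s)^s$ imply that this radius satisfies
$$r\ge s,\qquad 8s\,k^{-1/s}\le\lambda\le9s\,k^{-1/s}\le\tfrac12 .$$
Let $h=\Pr(X=s)$. Pointwise, $\mathbb I(X=s)\ge\binom Xs-(s+1)\binom X{s+1}$. Moreover,
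$$(s+1)B_{s+1}=B_s\frac{(r-s)(e-s)}{d-s}\le\lambda B_s .$$
Thus $B_s/2\le h\le B_s$. Since $e\ge2s$, (10) gives $B_s\ge(r/s)^s(e/(2d))^s\ge4^s/k$. Therefore
$$\frac2k\le h\le\frac{(9s)^s}k.\tag{11}$$

*Choosing the perturbations.* Let $w=\binom es(q-1)^s$. Since $e\ge2s$, this is the largest term of $V_s$, so $w\ge V_s/(s+1)$. Take $M=\min\{c,\lceil w/(4h)\rceil\}$ labels. For each of them, choose $\mathbf x^j$ independently and uniformly among the inputs at distance exactly $r$ from $\mathbf x$. Let $\mathcal Z_j$ be the set of ablated inputs of $\mathbf x^j$ that retain exactly $s$ changed features. Then $|\mathcal Z_j|=hN$.

In total, $wN$ ablated inputs disagree with $\mathbf x$ in exactly $s$ retained features. By symmetry, each belongs to a given $\mathcal Z_i$ with probability $h/w$. So the expected fraction of $\mathcal Z_j$ covered by the other sets $\mathcal Z_i$ is at most $(M-1)h/w\le1/4$.

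Call $j$ *good* if this fraction is at most $1/2$. By Markov's inequality, each $j$ is good with probability at least $1/2$. We fix an outcome with at least $M/2$ good labels.

*Defining the base classifier.* If an ablated input belongs to exactly one set $\mathcal Z_j$, let $f$ output $j$. On every other ablated input with mask $S$, let $f$ output $F(S)$. Since $s\ge1$, this classifier is consistent with $p$.

An ablated input of $\mathbf x^j$ that lies in some $\mathcal Z_i$ retains exactly $s$ changed features, so it also lies in $\mathcal Z_j$. Hence $f(\mathbf x^j_S)\in\{j,F(S)\}$ for every mask $S$. At $\mathbf x^j$, every label other than $j$ therefore has probability at most $1/k$. If $j$ is good, then $p_j(\mathbf x^j)\ge h/2\ge1/k$ by (11), so $j$ enters. Using the upper bound in (11), we conclude that
$$|J(r)|\ge\frac M2\ge\frac12\min\Big\{c,\ \frac{kV_s}{4(s+1)(9s)^s}\Big\}.\qquad∎$$
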